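\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}_\epsilon}
\newcommand{\cN}{\mathcal{N}_\epsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ut}{\underline{t}}
\newcommand{\ot}{\overline{t}}
\newcommand{\us}{\underline{s}}
\newcommand{\os}{\overline{s}}

\title{Noisy Recurrent Neural Networks Without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

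\begin{document}
\maketitle

\begin{abstract}
We study the implicit regularization of nonsmooth recurrent neural networks (RNNs) by hidden-state noise of small amplitude $\epsilon$. Lim, Erichson, Hodgkinson and Mahoney derived an explicit regularizer, with error $\OO(\epsilon^3)$, for coefficients with three Lipschitz derivatives, which excludes ReLU. We obtain an explicit regularizer for all Lipschitz coefficients, with a sharp error bound that is uniform in the step sizes and also holds in continuous time. If the drift and the loss are differences of convex functions, then for every input and almost every initial state the error is $\OO(\epsilon^3)$, and the regularizer converges to a noise-weighted Hessian trace. This class of activations cannot be enlarged: a Lipschitz activation gives a mean effect of order $\epsilon^2$ in every network if and only if it is a difference of convex functions. For ReLU networks, each switching of a unit contributes a term that pointwise second derivatives miss, and tangential contacts produce fractional powers of $\epsilon$.
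\end{abstract}

\section{Introduction}

Perturbing the hidden states of a recurrent neural network (RNN) during training is a common way to make it more robust. Lim et al.\ \cite{lim} modeled such \emph{Noisy RNNs} (NRNNs) as discretized stochastic differential equations (SDEs). Their main theorem states that, at noise level $\epsilon$, the expected loss equals the noiseless loss plus an explicit regularizer of order $\epsilon^2$, up to $\OO(\epsilon^3)$. It assumes that the drift and the diffusion coefficient have three Lipschitz derivatives, and the authors point out that this excludes ReLU activations.

For a fixed number of steps, a ReLU network is affine near a typical trajectory, so the drift appears to contribute no curvature. That description is accurate only while the noise is too weak to switch any unit. With step size $\Delta$ and a smooth input, a pre-activation that changes sign comes within $\OO(\Delta)$ of zero, so the range of validity disappears as the steps are refined. A useful nonsmooth theorem must therefore be uniform in the step sizes.

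In this work, we prove such a theorem. We replace second derivatives by Gaussian averages, and we bound the error through the nonlinearity of the drift \emph{integrated along the trajectory}. Our main result shows that, for differences of convex functions, this integrated quantity almost always has the same order as for smooth functions. The input need not be continuous, the noise may be degenerate, and a trajectory may meet infinitely many kinks.

\medskip
\noindent\textbf{Contributions.} For NRNNs in both discrete and continuous time:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item we give an explicit regularizer and a non-asymptotic error bound for all Lipschitz coefficients (see Theorem \ref{thm:lip});
\item we show that, for differences of convex functions, the error is $\OO(\epsilon^3)$ at almost every initial state, with a tail bound on the constant that is uniform in the step sizes, and we identify the limiting regularizer (see Theorem \ref{thm:dc});
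\item we compute the regularizer of ReLU networks, and find that the small noise and small step limits need not commute (see Theorem \ref{thm:relu});
\item we prove that the class of activations and the error bound are both sharp (see Theorem \ref{thm:sharp}).
\end{itemize}

\noindent\textbf{Notation.} Vectors carry the Euclidean norm and matrices the spectral norm, both written $\|\cdot\|$; the Frobenius norm is $\|\cdot\|_F$. Superscripts index coordinates, $z_+=\max(z,0)$, and $\xi$ is a standard normal variable. The closed ball with center $z$ and radius $\rho$ is $\BB(z,\rho)$, the Lipschitz constant of $F$ on a set $E$ is $\Lip(F;E)$, and $\Leb$ is Lebesgue measure. We call $u$ \emph{twice differentiable} at a point if it has a second-order Taylor expansion there, and write $\nabla^2u$ for the symmetric matrix in that expansion. Proofs are in the Supplementary Material (\textbf{SM}).

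\section{Related Work}

\textbf{Noise Injection and Explicit Regularizers.}
Deriving a penalty by expanding a noisy loss goes back to \cite{bishop}. The method has been applied to noisy activations \cite{camuto}, dropout \cite{wei}, weight noise \cite{orvieto} and recurrent models \cite{lim,tomonaga}. Recently, \cite{kuang} proved an $\OO(\epsilon^4)$ bound for Gaussian moment matching at fixed depth. Their moment formulas include ReLU, but this bound needs four bounded derivatives. The experiments in \cite{eckstein} show that noise biases RNNs operating near the kinks of their activations.

\medskip
\noindent\textbf{Small Noise Expansions.}
For smooth coefficients, expansions to every order are classical \cite{fleming,fw,albeverio}, and \cite{blake} gives explicit linearization bounds for drifts with two bounded derivatives. We do not improve the rates known for smooth models. For nonsmooth drifts, \cite{mmr} obtains first-order fluctuation limits for queueing networks, and \cite{simpson} analyzes sliding along a discontinuity. Replacing a kinked drift by its Gaussian average is an idea used for queues in \cite{ko}. To our knowledge, an almost everywhere second-order expansion of the kind proved here was not previously known. In a different setting, \cite{li} shows that first derivatives of discretized ReLU gradient flows miss the effect of activation crossings.

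\medskip
\noindent\textbf{Differences of Convex Functions.}
This class is closed under composition \cite{hartman}. We use the control functions of Vesel\'y and Zaj\'i\v{c}ek \cite{vz}, and Lemma \ref{lem:flow} adapts their composition estimate to flows. One-sided curvature bounds are known to give first-order $L^1$ rates for vanishing viscosity in convex Hamilton--Jacobi equations \cite{lintadmor}, and maximal functions were used to control rough flows in \cite{cdl}. Theorem \ref{thm:dc}(a) draws on both ideas.

\section{Nonsmooth Noisy Recurrent Neural Networks}

Following \cite{lim}, a continuous-time NRNN (CT-NRNN) with input $(x_t)_{t\in[0,T]}$ has hidden states $h_t\in\RR^{d_h}$ satisfying
\[
\mathrm{d}h_t=f(h_t,x_t)\dd t+\epsilon\,\sigma(h_t,x_t)\dd B_t .
\]
Here $B$ is a Brownian motion of any finite dimension, $h_0$ is deterministic, and $0<\epsilon\le1$. The main example is
\begin{equation}\label{eq:cell}
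f(h,x)=Ah+a(Wh+Ux+b),
\end{equation}
with a coordinatewise activation $a$ and $\sigma=c_1I+c_2\,\mathrm{diag}(f)$. Note that this $\sigma$ inherits the kinks of $a$.

\subsection{Numerical Discretizations}

The discrete-time NRNN is the Euler--Maruyama scheme on a grid $\TT=\{0=t_0<\dots<t_M=T\}$, with inputs $\hat x_m$, steps $\delta_m=t_{m+1}-t_m$ and $\Delta=\max_m\delta_m$. For $t\in[t_m,t_{m+1})$, put $\ut=t_m$, $\ot=t_{m+1}$, $f_t=f(\cdot,\hat x_m)$ and $\sigma_t=\sigma(\cdot,\hat x_m)$, and put $\underline{T}=T$. For the CT-NRNN, put $\TT=[0,T]$, $\Delta=0$, $\ut=\ot=t$, $f_t=f(\cdot,x_t)$ and $\sigma_t=\sigma(\cdot,x_t)$. Both models then read
\begin{equation}\label{eq:model}
h_t=h_0+\int_0^tf_s(h_{\us})\dd s+\epsilon\int_0^t\sigma_s(h_{\us})\dd B_s .
\end{equation}
Let $\bar h$ be the solution with $\epsilon=0$. For a loss $\ell$, our object of study is the excess loss
\[
\cE=\EE\,\ell(h_T)-\ell(\bar h_T).
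\]

\subsection{Linearized Dynamics}

Let $J_t$ be the Jacobian of $f_t$ at $\bar h_{\ut}$, and let $p_T=\nabla\ell(\bar h_T)$. Either is set to zero if it does not exist. With $\bar\sigma_t=\sigma_t(\bar h_{\ut})$, define
\[
p_t=p_T+\int_t^TJ_s^\top p_{\os}\dd s,\qquad
Z_t=\int_0^tJ_sZ_{\us}\dd s+\int_0^t\bar\sigma_s\dd B_s .
\]
Thus $p_t$ is the backpropagated gradient, and $Z_t$ is a centered Gaussian vector whose covariance we call $\Sigma_t$. In discrete time, with $\hat J_m=I+\delta_mJ_{t_m}$,
\begin{equation}\label{eq:rec}
p_{t_m}=\hat J_m^\top p_{t_{m+1}},\qquad
\Sigma_{t_{m+1}}=\hat J_m\Sigma_{t_m}\hat J_m^\top+\delta_m\bar\sigma_{t_m}\bar\sigma_{t_m}^\top .
\end{equation}

\section{Implicit Regularization}

We first assume only Lipschitz continuity. The condition on $\ell$ allows the cross-entropy, squared and hinge losses.

\begin{ass}\label{ass:lip}
The coefficients are Borel in $t$, and there is $L\ge1$ such that, for all $t,h,h'$:
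\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|f_t(h)-f_t(h')\|+\|\sigma_t(h)-\sigma_t(h')\|_F\le L\|h-h'\|$ and $\|f_t(0)\|+\|\sigma_t(0)\|_F\le L$;
\item $|\ell(h)-\ell(h')|\le L(1+\|h\|+\|h'\|)\|h-h'\|$.
\end{enumerate}
\end{ass}

Our regularizer has two terms, both determined by the deterministic quantities $\bar h$, $p$ and $\Sigma$:
\begin{align}
Q_\epsilon&=\frac2{\epsilon^2}\int_0^Tp_{\ot}\cdot\big[\EE f_t(\bar h_{\ut}+\epsilon Z_{\ut})-f_t(\bar h_{\ut})\big]\dd t,\label{eq:Q}\\
R_\epsilon&=\frac2{\epsilon^2}\big[\EE\,\ell(\bar h_T+\epsilon Z_T)-\ell(\bar h_T)\big].\nonumber
\end{align}
Its accuracy depends on how much nonlinearity lies near the noiseless trajectory.

\begin{defn}[Nonlinearity Modulus]
Regarding $J_t$ and $p_T$ as linear maps, set
\[
\omega(\rho)=\int_0^T\Lip\big(f_t-J_t;\BB(\bar h_{\ut},\rho)\big)\dd t+\Lip\big(\ell-p_T;\BB(\bar h_T,\rho)\big),
\qquad
\Omega_\epsilon=\int_1^\infty\frac{\omega(\epsilon s)}{s^3}\dd s .
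\]
\end{defn}

\begin{thm}[Implicit regularization for Lipschitz NRNNs]\label{thm:lip}
Under Assumption \ref{ass:lip}, for every $h_0$ and every $\epsilon\in(0,1]$, we have $|\cE|\le C\epsilon\,\Omega_\epsilon$ and
\begin{equation}\label{eq:main}
\Big|\cE-\frac{\epsilon^2}2[Q_\epsilon+R_\epsilon]\Big|\le C\epsilon\,\Omega_\epsilon(\Omega_\epsilon+\epsilon).
\end{equation}
The constant $C$ depends only on $L$, $T$ and an upper bound for $\|h_0\|$.
\end{thm}

If the gradients of $f_t$ and $\ell$ are uniformly $\alpha$-H\"older, then $\Omega_\epsilon=\OO(\epsilon^\alpha)$ and the error is $\OO(\epsilon^{1+2\alpha})$. So one Lipschitz derivative of $f$ and $\ell$, and none of $\sigma$, suffices for an $\OO(\epsilon^3)$ error at every initial state. If the Hessians are uniformly Lipschitz, Taylor's formula gives $Q_\epsilon=Q+\OO(\epsilon)$ and $R_\epsilon=R+\OO(\epsilon)$, where
\begin{equation}\label{eq:smooth}
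Q=\sum_i\int_0^Tp^i_{\ot}\;\tr\big(\Sigma_{\ut}\nabla^2f^i_t(\bar h_{\ut})\big)\dd t,\qquad
R=\tr\big(\Sigma_T\nabla^2\ell(\bar h_T)\big).
\end{equation}
This recovers the expansion of \cite[Theorem 1]{lim}, uniformly in the step sizes.

\begin{rmk}
Our $R$ is the term $\hat R$ of \cite{lim}. Their displayed $\hat Q$ uses the final time index in every summand and should be replaced by $Q$. For example, $f=1-\cos h$, $\sigma=1$, $\ell=h$, $h_0=0$ and equal steps give $Q=T^2(1-1/M)/2$, whereas their display gives twice this value. The example also shows that $Q$ need not vanish as $\Delta\to0$ with $T$ fixed.
\end{rmk}

At a kink, the integrand in $\omega(\rho)$ stays of order one as $\rho\to0$. The next assumption permits kinks, including infinitely many of them.

\begin{ass}\label{ass:dc}
We have $\ell=\ell_1-\ell_2$ and $f^i_t=f^i_{t,1}-f^i_{t,2}$, where the functions on the right are convex on $\RR^{d_h}$, Borel in $t$, and bounded on bounded sets uniformly in $t$.
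\end{ass}

Differences of convex functions include all $C^2$ functions and the maximum function, and they are closed under composition \cite{hartman}. For bounded inputs, Assumption \ref{ass:dc} therefore holds for cells and losses of any depth built from affine maps, smooth gates, ReLUs and max-pooling.

For $s\in\TT$, let $u_s(h)$ be the final loss of the noiseless network started from $h$ at time $s$. Also let
\[
K=K(h_0)=\sup_{\rho>0}\omega(\rho)/\rho .
\]
We can now state our main result.

\begin{thm}[Implicit regularization for differences of convex functions]\label{thm:dc}
Suppose that Assumptions \ref{ass:lip} and \ref{ass:dc} hold and that $0\le L\Delta\le1/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each ball $\cD\subset\RR^{d_h}$ there is a constant $C$ such that, for all $h_0\in\cD$, $\epsilon\in(0,1]$ and $\lambda>0$,
\begin{gather*}
\Big|\cE-\frac{\epsilon^2}2[Q_\epsilon+R_\epsilon]\Big|\le CK(1+K)\,\epsilon^3,\\
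\Leb\{h_0\in\cD:K(h_0)>\lambda\}\le\frac C\lambda,\qquad\int_{\cD}|\cE|\dd h_0\le C\epsilon^2 .
\end{gather*}
It depends only on $\cD$, $d_h$, $L$, $T$ and the bounds in Assumption \ref{ass:dc}, and not on the step sizes.
\item For almost every $h_0$, we have $K(h_0)<\infty$, the function $u_{\ot}$ is twice differentiable at $\bar h_{\ot}$ for almost every $t$, and
\begin{equation}\label{eq:limit}
\lim_{\epsilon\to0}\frac{2\cE}{\epsilon^2}=\lim_{\epsilon\to0}[Q_\epsilon+R_\epsilon]
=\int_0^T\tr\big(\bar\sigma_t^\top\,\nabla^2u_{\ot}(\bar h_{\ot})\,\bar\sigma_t\big)\dd t .
\end{equation}
\end{enumerate}
\end{thm}

In words, noise penalizes the curvature of the final loss with respect to each hidden state, in the directions in which it is injected. This interpretation survives the loss of smoothness. Formula \eqref{eq:smooth} does not: in continuous time, $\nabla^2u_t$ cannot in general be computed from the pointwise Hessians of $f$, as the next section shows.

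\begin{rmk}
One can fix $h_0$ and vary the biases instead. Suppose $f$ and $\ell$ depend on $h$ only through $Ph+\beta$, where $P$ is a matrix and the assumptions hold for each $\beta$. This covers \eqref{eq:cell} once biases are added to $Ah$ and to the readout. The proof of (b) excludes only a Borel set, on which $K=\infty$ or the required differentiability of the $u_s$ fails. For these properties, shifting $h_0$ by $y$ is the same as shifting $\beta$ by $Py$. By Fubini's theorem, (b) then holds for every $h_0$ and almost every $\beta$.
\end{rmk}

\section{Implications for ReLU Networks}

Consider \eqref{eq:cell} with $a(z)=z_+$. Write $z_t$ for the vector of noiseless pre-activations at time $\ut$, and $\nu^i_t=[W\Sigma_{\ut}W^\top]^{ii}$. Since $\EE(z+s\xi)_+-z_+=\EE(s\xi-|z|)_+$, formula \eqref{eq:Q} becomes
\begin{equation}\label{eq:Qrelu}
\frac{\epsilon^2}2Q_\epsilon=\sum_i\int_0^Tp^i_{\ot}\;\EE\Big(\epsilon\xi\sqrt{\nu^i_t}-|z^i_t|\Big)_+\dd t .
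\end{equation}
In the following theorem, $z$, $\nu$, $p$ and $R$ are those of the continuous-time model.

\begin{thm}[Regularization by switching units]\label{thm:relu}
Suppose that Assumption \ref{ass:lip} holds, $x$ is continuous, and $\ell$ has a Lipschitz Hessian. Suppose that $\mathcal Z=\{(i,\tau):z^i_\tau=0\}$ is finite, with all its times in $(0,T)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $x$ be $C^2$, let $\sigma$ be Lipschitz in $(h,x)$, and let $\dot z^i_\tau\ne0$ on $\mathcal Z$. Then the CT-NRNN, and every discretization with $\hat x_m=x_{t_m}$, satisfy
\[
\cE=\frac{\epsilon^2}2\bigg[\sum_{(i,\tau)\in\mathcal Z}\frac{p^i_\tau\,\nu^i_\tau}{|\dot z^i_\tau|}+R\bigg]+\OO(\epsilon^3+\epsilon\Delta),
\]
uniformly for $0\le\Delta\le\epsilon\le1$. If $x$ is $C^2$ and $W$ has no zero row, all these conditions on $\mathcal Z$ hold for almost every $h_0$.
\item Let $k>1$, and suppose that $|z^i_t|/|t-\tau|^k\to\kappa_{i,\tau}\in(0,\infty]$ as $t\to\tau$, for each $(i,\tau)\in\mathcal Z$. Then the CT-NRNN satisfies
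\[
\lim_{\epsilon\to0}\frac{\cE}{\epsilon^{1+1/k}}=\frac k{k+1}\,\EE|\xi|^{1+1/k}\sum_{(i,\tau)\in\mathcal Z}p^i_\tau\,(\nu^i_\tau)^{\frac{k+1}{2k}}\,\kappa_{i,\tau}^{-1/k}.
\]
\end{enumerate}
\end{thm}

On a fixed grid where no pre-activation is exactly zero, \eqref{eq:Qrelu} vanishes faster than any power of $\epsilon$. Letting $\epsilon\to0$ first, and then refining such grids, leaves only $R$. By (a), however, the sum over switching times is present whenever $\Delta\ll\epsilon\ll1$. The two limits differ unless this sum is zero. Its terms can have either sign, and slow crossings weigh the most. Part (b) shows that ``almost every'' cannot be replaced by ``every'' in Theorem \ref{thm:dc}: a quadratic contact can have an effect of order $\epsilon^{3/2}$.

\section{Sharpness and Admissible Activations}

We finally ask whether the hypotheses or the error bound can be improved. Call an activation $a$ \emph{admissible} if $\int_{\cD}|\cE|\dd h_0=\OO(\epsilon^2)$ for every ball $\cD$ and every CT-NRNN with drift \eqref{eq:cell}, continuous input, constant $\sigma$ and linear loss.

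\begin{thm}[Sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item A Lipschitz activation is admissible if and only if it is a difference of two convex functions.
\item There is a Lipschitz activation, whose derivative is H\"older of every order below one, and a two-unit CT-NRNN for which $\limsup_{\epsilon\to0}|\cE|/\epsilon^2=\infty$ at almost every $h_0$.
\item For each real $k\ge1$ there is a three-unit ReLU CT-NRNN for which both sides of \eqref{eq:main} have exact order $\epsilon^{1+2/k}$.
\end{enumerate}
\end{thm}

Thus an activation with a discontinuous derivative can be admissible while a continuously differentiable one is not. What matters is whether $a'$ has locally bounded variation.

\section{Conclusion}

We have extended the explicit regularizer for NRNNs to nonsmooth networks, uniformly in the discretization, and characterized the activations for which the mean effect of noise is of second order. The results have limitations. The constants grow exponentially with $T$, and those in Theorem \ref{thm:dc} can grow exponentially with the width. If a trajectory rests on a kink for a positive time, Theorem \ref{thm:lip} gives only an $\OO(\epsilon)$ error. It remains open whether training steers networks toward such exceptional configurations.

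\newpage
\begin{center}{\Large\bf Supplementary Material (SM)}\end{center}
\appendix

\section{Notation and Background}

For a path $y$, let $\|y\|_\infty=\sup_{t\in\TT}\|y_t\|$. For a map $F$, let
\[
\Box_yF(h)=F(h+y)+F(h-y)-2F(h).
\]
A continuous real function on a convex set is convex exactly when all these second differences are nonnegative. The constant $C$ may change from line to line, with the dependence allowed by the theorem being proved. Besides standard It\^o calculus, we use the following results.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Rademacher and Alexandrov} \cite{eg}. Locally Lipschitz maps are differentiable almost everywhere. Convex functions on open convex sets are twice differentiable almost everywhere.
\item \emph{Area formula} \cite{eg}. A locally Lipschitz map from an open subset of $\RR^d$ to $\RR^d$ sends the set where its differential is singular or undefined to a null set.
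\item \emph{Maximal inequality} \cite[Theorem 7.4]{rudin}. For a finite positive measure $\mu$ on $\RR$, the function $\mu^*(\tau)=\sup_{\eta>0}\mu((\tau-\eta,\tau+\eta))/(2\eta)$ satisfies $\Leb\{\mu^*>\lambda\}\le3\mu(\RR)/\lambda$.
\item \emph{Lusin--Souslin} \cite[Theorem 15.1]{kechris}. A continuous map between Polish spaces sends any Borel set on which it is injective to a Borel set.
\item \emph{Lacunary series} \cite{weiss}. For almost every $z$, $\limsup_N(N\log\log N)^{-1/2}\sum_{n=1}^N\cos(2^nz)=1$.
\end{itemize}

\noindent\textbf{Organizational Details.} Section \ref{sm:lip} derives an exact formula for the excess loss and proves Theorem \ref{thm:lip}. Section \ref{sm:dc} controls the flow by a single convex function and proves Theorem \ref{thm:dc}. Sections \ref{sm:relu} and \ref{sm:sharp} prove Theorems \ref{thm:relu} and \ref{thm:sharp}.

\section{Lipschitz NRNNs: Proof of Theorem \ref{thm:lip} in the Main Paper}\label{sm:lip}

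By Gr\"onwall's inequality, $\|\bar h_t\|$, $\|p_t\|$ and $\|\bar\sigma_t\|_F$ are at most $C$. Hence $\omega(\rho)\le C(1+\rho)$ and $\Omega_\epsilon<\infty$. Since $\omega$ is nondecreasing,
\begin{equation}\label{eq:omega}
\omega(\epsilon s)\le2s^2\Omega_\epsilon\qquad(s\ge1).
\end{equation}
Define the rescaled drift and the nonlinear remainders by
\begin{gather*}
F_t(y)=\epsilon^{-1}[f_t(\bar h_{\ut}+\epsilon y)-f_t(\bar h_{\ut})],\qquad r_t(y)=F_t(y)-J_ty,\\
r_\ell(y)=\epsilon^{-1}[\ell(\bar h_T+\epsilon y)-\ell(\bar h_T)]-p_T\cdot y .
\end{gather*}
They vanish at $0$, and $F_t$ is $L$-Lipschitz. The definition of $\omega$ gives
\[
\int_0^T\Lip(r_t;\BB(0,s))\dd t+\Lip(r_\ell;\BB(0,s))=\omega(\epsilon s).
\]
For a bounded measurable path $y$, put
\[
\cN(y)=\frac1\epsilon\Big[\int_0^Tp_{\ot}\cdot r_t(y_{\ut})\dd t+r_\ell(y_T)\Big].
\]
Then $\cN(0)=0$, and
\begin{equation}\label{eq:Nlip}
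|\cN(y)-\cN(y')|\le C\epsilon^{-1}\omega(\epsilon s)\,\|y-y'\|_\infty\qquad\text{if }\|y\|_\infty,\|y'\|_\infty\le s .
\end{equation}
We will need the usual adjoint identity.

\begin{lem}\label{lem:dual}
Let $s\in\TT$. If $\mathrm{d}y_t=(J_ty_{\ut}+q_t)\dd t+\varsigma_t\dd B_t$ on $[s,T]$, with $q$ and $\varsigma$ adapted and square integrable, then
\[
p_T\cdot y_T=p_s\cdot y_s+\int_s^Tp_{\ot}\cdot(q_t\dd t+\varsigma_t\dd B_t).
\]
\end{lem}
\begin{proof}
In continuous time, use the product rule and $\dot p_t=-J_t^\top p_t$. In discrete time,
$y_{t_{m+1}}=\hat J_my_{t_m}+\int_{t_m}^{t_{m+1}}(q_t\dd t+\varsigma_t\dd B_t)$.
Take the inner product with $p_{t_{m+1}}$, use \eqref{eq:rec}, and sum over $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
The process $Y=(h-\bar h)/\epsilon$ starts at $0$ and satisfies
\[
\mathrm{d}Y_t=F_t(Y_{\ut})\dd t+\sigma_t(\bar h_{\ut}+\epsilon Y_{\ut})\dd B_t .
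\]
Its coefficients are bounded by $C(1+\|Y_{\ut}\|)$, and the same holds for $Z$. By the Burkholder--Davis--Gundy and Gr\"onwall inequalities, $S=\max(1,\|Y\|_\infty,\|Z\|_\infty)$ satisfies $\EE S^5\le C$.

We have $\ell(h_T)-\ell(\bar h_T)=\epsilon[p_T\cdot Y_T+r_\ell(Y_T)]$. Apply Lemma \ref{lem:dual} with $q_t=r_t(Y_{\ut})$ and take expectations. This gives the first identity below, and the second follows from $\EE Z_t=0$:
\begin{equation}\label{eq:exact}
\cE=\epsilon^2\,\EE\cN(Y),\qquad\tfrac12[Q_\epsilon+R_\epsilon]=\EE\cN(Z).
\end{equation}
By \eqref{eq:Nlip} with $y'=0$ and \eqref{eq:omega}, $|\cE|\le C\epsilon\,\Omega_\epsilon\EE S^3\le C\epsilon\,\Omega_\epsilon$.

Next, let $\mathcal M_t=\int_0^t[\sigma_s(h_{\us})-\bar\sigma_s]\dd B_s$. Doob's inequality gives $\EE\|\mathcal M\|_\infty^2\le C\epsilon^2$. Since
\[
Y_t-Z_t=\int_0^t[F_s(Y_{\us})-F_s(Z_{\us})]\dd s+\int_0^tr_s(Z_{\us})\dd s+\mathcal M_t,
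\]
Gr\"onwall's inequality yields $\|Y-Z\|_\infty\le e^{LT}(S\omega(\epsilon S)+\|\mathcal M\|_\infty)$. Using \eqref{eq:Nlip} and \eqref{eq:omega} again,
\[
\epsilon^2|\cN(Y)-\cN(Z)|\le C\epsilon\,\Omega_\epsilon\big(S^5\Omega_\epsilon+S^2\|\mathcal M\|_\infty\big).
\]
Taking expectations and applying the Cauchy--Schwarz inequality proves \eqref{eq:main}.
\end{proof}

\section{Differences of Convex Functions: Proof of Theorem \ref{thm:dc} in the Main Paper}\label{sm:dc}

For $t\in\TT$, let $\phi_t:h_0\mapsto\bar h_t$ be the noiseless flow. It is a bijection, and both it and its inverse are $\Lambda$-Lipschitz, where $\Lambda=e^{2LT}$. In continuous time this follows from Gr\"onwall's inequality. In discrete time, each step is invertible by the contraction principle and multiplies distances by a factor between $1-L\delta_m\ge e^{-2L\delta_m}$ and $1+L\delta_m$.

Put $g_t=\sum_i(f^i_{t,1}+f^i_{t,2})$ and $g_\ell=\ell_1+\ell_2$. Then $g_\ell\pm\ell$ are convex, and so is $g_t+\theta\cdot f_t$ whenever $\|\theta\|\le1$. In particular,
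\begin{equation}\label{eq:control}
\|\Box_yf_t\|\le\Box_yg_t,\qquad|\Box_y\ell|\le\Box_yg_\ell .
\end{equation}
Let $\cD'$ be the ball obtained by increasing the radius of $\cD$ by $2$. Choose a ball containing the unit neighborhoods of all trajectories started in $\cD'$. On it, $g_t$, $g_\ell$ and $\ell$ have a common Lipschitz constant $G\ge1$, by convexity and Assumption \ref{ass:dc}.

\subsection{Bounding the Nonlinearity Modulus}

Part (a) rests on two lemmas. The first controls the second differences of the entire flow by one convex function of the initial state.

\begin{lem}\label{lem:flow}
There is a convex function $\Gamma$ on $\cD'$ with $\Lip(\Gamma;\cD')\le C$ such that, at every $h$ with $h\pm y\in\cD'$,
\[
\sup_{t\in\TT}\|\Box_y\phi_t\|+\int_0^T|\Box_y(g_t\circ\phi_{\ut})|\dd t+|\Box_y(g_\ell\circ\phi_T)|+|\Box_yu_0|\le\Box_y\Gamma .
\]
In particular, $u_0=(u_0+\Gamma)-\Gamma$ is a difference of convex functions on $\cD'$.
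\end{lem}
\begin{proof}
Let $h^\pm_t=\phi_{\ut}(h\pm y)$, let $h^\circ_t$ be their midpoint, and put
\[
\beta_t=\|\Box_y\phi_{\ut}(h)\|=2\|h_t^\circ-\phi_{\ut}(h)\|,\qquad
\gamma_t=g_t(h^+_t)+g_t(h^-_t)-2g_t(h^\circ_t)\ge0 .
\]
Define $\gamma_\ell\ge0$ in the same way from $g_\ell$ at time $T$. Apply \eqref{eq:control} at $h^\circ_t$, and then replace $h_t^\circ$ by $\phi_{\ut}(h)$. This gives
\begin{equation}\label{eq:four}
\begin{aligned}
\|\Box_y(f_t\circ\phi_{\ut})\|&\le\gamma_t+L\beta_t,&\qquad|\Box_y(g_t\circ\phi_{\ut})-\gamma_t|&\le G\beta_t,\\
|\Box_yu_0|&\le\gamma_\ell+G\beta_T,&|\Box_y(g_\ell\circ\phi_T)-\gamma_\ell|&\le G\beta_T .
\end{aligned}
\end{equation}
Taking second differences in \eqref{eq:model} with $\epsilon=0$, we get $\beta_t\le\int_0^t(\gamma_s+L\beta_s)\dd s$. Hence
\begin{equation}\label{eq:beta}
\beta_t\le\int_0^te^{L(t-s)}\gamma_s\dd s .
\end{equation}
Let $w_t=e^{(L+2G)(T-t)}$ and $\Gamma_0=\int_0^Tw_t\,g_t\circ\phi_{\ut}\dd t$. By \eqref{eq:beta} and Fubini's theorem,
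\[
G\int_0^Tw_t\beta_t\dd t\le\int_0^Tw_s\gamma_s\int_s^TGe^{-2G(t-s)}\dd t\dd s\le\frac12\int_0^Tw_s\gamma_s\dd s .
\]
So \eqref{eq:four} gives $\Box_y\Gamma_0\ge\frac12\int_0^T\gamma_t\dd t$, and then $\beta_T\le2e^{LT}\Box_y\Gamma_0$. It follows that
\[
\Gamma_1=g_\ell\circ\phi_T+(2+2Ge^{LT})\Gamma_0\qquad\text{satisfies}\qquad\Box_y\Gamma_1\ge\gamma_\ell+\int_0^T\gamma_t\dd t\ge0 .
\]
The function $\Gamma_1$ is defined independently of $h$ and $y$, is $C$-Lipschitz, and is therefore convex. By \eqref{eq:four} and \eqref{eq:beta}, the left side in the lemma is at most $C(\gamma_\ell+\int_0^T\gamma_t\dd t)$. Take $\Gamma=C\Gamma_1$.
\end{proof}

The modulus $\omega$ contains a supremum inside a time integral. The second lemma bounds it by finitely many second differences, in directions that do not depend on time. Fix a finite set $\mathcal Y\subset\BB(0,1)\setminus\{0\}$ such that every point of $\BB(0,1)$ is within $1/(3\Lambda^2)$ of $\mathcal Y$.

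\begin{lem}\label{lem:net}
For almost every $h_0\in\cD$ and all $s\in(0,1]$,
\[
\omega\Big(\frac s{3\Lambda}\Big)\le\frac Cs\sum_{y\in\mathcal Y}\Box_{sy}\Gamma(h_0).
\]
\end{lem}
\begin{proof}
The maps $\phi_t^{-1}$ preserve null sets. By the theorems of Rademacher and Fubini, almost every $h_0$ is such that $\ell$ is differentiable at $\bar h_T$ and $f_t$ is differentiable at $\bar h_{\ut}$ for almost every $t$. Fix such $h_0$ and $t$. Put $z=\bar h_{\ut}$ and $\rho=s/(3\Lambda)$. Choose a subgradient $q$ of $g_t$ at $z$, so that $\|q\|\le G$, and define
\[
\tilde g(v)=g_t(z+v)-g_t(z)-q\cdot v\ge0,\qquad\tilde f(v)=f_t(z+v)-f_t(z)-J_tv,\qquad N=\max_{\BB(0,2\rho)}\tilde g .
\]

For a unit vector $\theta$, the function $k_\theta=\tilde g+\theta\cdot\tilde f$ is convex and vanishes at $0$. For $0<\alpha\le1$,
\[
k_\theta(v)\ge k_\theta(\alpha v)/\alpha\ge\theta\cdot\tilde f(\alpha v)/\alpha,
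\]
and the last expression tends to $0$ with $\alpha$. So $k_\theta\ge0$. Since $k_\theta+k_{-\theta}=2\tilde g$, both $k_{\pm\theta}$ take values in $[0,2N]$ on $\BB(0,2\rho)$. By convexity, they are $2N/\rho$-Lipschitz on $\BB(0,\rho)$. As $\theta\cdot\tilde f=(k_\theta-k_{-\theta})/2$, we obtain
\begin{equation}\label{eq:osc}
\Lip(f_t-J_t;\BB(z,\rho))\le2N/\rho .
\end{equation}

To bound $N$, let $v_y=\phi_{\ut}(h_0+sy)-z$. Because $\phi_{\ut}^{-1}$ is $\Lambda$-Lipschitz, for each unit $\theta$ we have $3\rho\theta=v_{y'}$ for some $\|y'\|\le1$. The point $y\in\mathcal Y$ nearest to $y'$ satisfies $\|v_y-v_{y'}\|\le\rho$, so $\theta\cdot v_y\ge2\rho$. By separation, the convex hull of $\{v_y:y\in\mathcal Y\}$ contains $\BB(0,2\rho)$. Since $\tilde g$ is convex and nonnegative,
\[
N\le\sum_{y\in\mathcal Y}[\tilde g(v_y)+\tilde g(v_{-y})]\le\sum_{y\in\mathcal Y}\big[|\Box_{sy}(g_t\circ\phi_{\ut})(h_0)|+G\|\Box_{sy}\phi_{\ut}(h_0)\|\big].
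\]
Insert this in \eqref{eq:osc} and integrate over $t$. The same argument applies to $\ell$ and $g_\ell$ at time $T$. Lemma \ref{lem:flow} then gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dc}(a)]
We have $\Omega_\epsilon\le K\epsilon$, so the first inequality follows from Theorem \ref{thm:lip}.

Fix $y\in\mathcal Y$ and a line parallel to $y$ that meets $\cD$, parametrized by arc length $\tau$. In the interior of $\cD'$, the second derivative of $\Gamma$ along this line is a positive measure $\mu$ of mass at most $2\Lip(\Gamma;\cD')$. At points of $\cD$, with $\eta=s\|y\|\le s\le1$,
\[
\Box_{sy}\Gamma(\tau)=\int(\eta-|\tau'-\tau|)_+\,\mu(\mathrm{d}\tau').
\]
This is at most $2s^2\mu^*(\tau)$, and its integral in $\tau$ is at most $s^2\mu(\RR)$. The maximal inequality and integration over parallel lines give
\[
\Leb\Big\{h_0\in\cD:\sup_{0<s\le1}s^{-2}\Box_{sy}\Gamma(h_0)>\lambda\Big\}\le\frac C\lambda,\qquad\int_{\cD}\Box_{sy}\Gamma\dd h_0\le Cs^2 .
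\]
Use Lemma \ref{lem:net} for $\rho\le1/(3\Lambda)$, and $\omega(\rho)\le C(1+\rho)\le C\rho$ for larger $\rho$. A union bound over $\mathcal Y$ gives the estimate for $K$; for bounded $\lambda$ it holds simply because $\Leb(\cD)<\infty$. We also get $\int_{\cD}\omega(\rho)\dd h_0\le C\rho$ for every $\rho$. Hence $\int_{\cD}\Omega_\epsilon\dd h_0\le C\epsilon$, and the last inequality follows from $|\cE|\le C\epsilon\,\Omega_\epsilon$.
\end{proof}

\subsection{Identifying the Limit}

The idea is to read off the limit of $\cN$ on paths with one jump from Alexandrov's theorem, and then to approximate $Z$ by paths with finitely many jumps.

\begin{proof}[Proof of Theorem \ref{thm:dc}(b)]
\emph{Step 1: the exceptional set.} Apply Lemma \ref{lem:flow} to the network started at time $s\in\TT$, on balls of arbitrary radius. By Alexandrov's theorem, $u_s$ is twice differentiable almost everywhere, and hence at $\phi_s(h_0)$ for almost every $h_0$. The set of pairs $(s,h_0)$ with this property is Borel. Indeed, $u$ and $\phi$ are jointly continuous, so the tuples consisting of $s$, $h_0$ and valid Taylor coefficients form a Borel set, on which the projection to $(s,h_0)$ is injective.

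By Fubini's theorem and part (a), almost every $h_0$ has the following properties. First, $K<\infty$. Second, the set $\mathbb S$ of times $s$ at which $u_s$ is twice differentiable at $\bar h_s$ is all of $\TT$ in discrete time, and has full measure and contains $T$ in continuous time. Fix such an $h_0$. By \eqref{eq:Nlip}, uniformly in $\epsilon$,
\begin{equation}\label{eq:equi}
|\cN(y)-\cN(y')|\le CK\max(\|y\|_\infty,\|y'\|_\infty)\,\|y-y'\|_\infty .
\end{equation}

\emph{Step 2: one jump.} Let $\Phi_t=I+\int_0^tJ_s\Phi_{\us}\dd s$. As for the flow, $\|\Phi_t^{\pm1}\|\le\Lambda$. For $s\in\TT$ and $v\in\RR^{d_h}$, put $y^{s,v}_t=\mathbf 1_{t\ge s}\Phi_tv$ and $n_\epsilon(s,v)=\cN(y^{s,v})$. We claim that, for $s\in\mathbb S$,
\begin{equation}\label{eq:jump}
\lim_{\epsilon\to0}n_\epsilon(s,v)=\tfrac12v^\top H_sv,\qquad\text{where }H_s=\Phi_s^\top\nabla^2u_s(\bar h_s)\Phi_s .
\end{equation}
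Let $y$ vanish before time $s$, and solve $\mathrm{d}y_t=F_t(y_{\ut})\dd t$ from $y_s=\Phi_sv$. Then $\bar h+\epsilon y$ is a noiseless trajectory on $[s,T]$, and Lemma \ref{lem:dual} gives
\[
u_s(\bar h_s+\epsilon\Phi_sv)-u_s(\bar h_s)=\epsilon\,p_s\cdot\Phi_sv+\epsilon^2\cN(y).
\]
By Gr\"onwall's inequality, $\|y-y^{s,v}\|_\infty\le C\|v\|\,\omega(\epsilon\Lambda\|v\|)=\OO(\epsilon)$. So \eqref{eq:equi} shows that $\cN(y)=n_\epsilon(s,v)+\OO(\epsilon)$ and that this quantity is bounded. Comparing with the Taylor expansion of $u_s$ proves \eqref{eq:jump}.

\emph{Step 3: finitely many jumps.} For $t\in\TT$ we have $Z_t=\Phi_tX_t$, where $X_t=\int_0^t\varsigma_s\dd B_s$ and $\varsigma_s=\Phi_{\os}^{-1}\bar\sigma_s$. Take a partition $\pi$ given by $0=s_0<\dots<s_n=T$, with $s_1,\dots,s_n\in\mathbb S$. Let $X^\pi_t=X_{s_j}$ on $[s_j,s_{j+1})$ and $X^\pi_T=X_T$. The integrand in $\cN$ at time $t$ depends only on $y_{\ut}$ and vanishes when $y_{\ut}=0$, and likewise for the terminal term. Telescoping at each time therefore gives the exact identity
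\[
\cN(\Phi X^\pi)=\sum_{j=1}^n\big[n_\epsilon(s_j,X_{s_j})-n_\epsilon(s_j,X_{s_{j-1}})\big].
\]
By \eqref{eq:equi}, each term is bounded by $CK\|X\|_\infty^2$. Dominated convergence, \eqref{eq:jump} and the It\^o isometry yield
\begin{equation}\label{eq:riemann}
\lim_{\epsilon\to0}\EE\cN(\Phi X^\pi)=\frac12\sum_{j=1}^n\int_{s_{j-1}}^{s_j}\tr(\varsigma_t^\top H_{s_j}\varsigma_t)\dd t .
\end{equation}
In discrete time, take $\pi=\TT$. Then $\Phi X^\pi=Z$ on $\TT$, and \eqref{eq:exact} gives the second equality in \eqref{eq:limit}.

\emph{Step 4: continuous time.} For any $s_1<\dots<s_n$ in $\mathbb S$,
\[
\sum_{j<n}|n_\epsilon(s_j,v)-n_\epsilon(s_{j+1},v)|\le\frac1\epsilon\int_0^T|p_t\cdot r_t(\Phi_tv)|\dd t\le CK\|v\|^2 .
\]
Let $\epsilon\to0$ and polarize in $v$. We find that $s\mapsto H_s$ has bounded variation on $\mathbb S$. It is therefore bounded, and continuous on $\mathbb S$ outside a countable set. Since $\mathbb S$ has full measure, we can let the mesh of $\pi$ tend to zero, and the right side of \eqref{eq:riemann} then converges to
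\[
\frac12\int_0^T\tr(\varsigma_t^\top H_t\varsigma_t)\dd t=\frac12\int_0^T\tr\big(\bar\sigma_t^\top\nabla^2u_t(\bar h_t)\bar\sigma_t\big)\dd t .
\]
At the same time, \eqref{eq:equi}, path continuity and dominated convergence give
\[
\sup_\epsilon|\EE\cN(Z)-\EE\cN(\Phi X^\pi)|\le CK\,\EE\big[\|X\|_\infty\|X-X^\pi\|_\infty\big]\to0 .
\]
With \eqref{eq:exact}, this proves the second equality in \eqref{eq:limit}. In both settings, the first equality follows from part (a).
\end{proof}

\section{ReLU Networks: Proof of Theorem \ref{thm:relu} in the Main Paper}\label{sm:relu}

Here constants may depend on the network, the input and $h_0$, but not on $\epsilon$ or the grid. The drift is affine on $\BB(\bar h_{\ut},\rho)$ unless some $|z^i_t|\le\|W\|\rho$. The loss contributes at most $C\rho$ to $\omega(\rho)$. In either model, therefore,
\begin{equation}\label{eq:occ}
\omega(\rho)\le C\rho+2L\,\Leb\{t:\min_i|z^i_t|\le\|W\|\rho\}.
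\end{equation}
Let $D_i(t)$ be the distance from $t$ to the zeros of the continuous-time $z^i$, truncated at $1$.

\begin{proof}[Proof of (a)]
\emph{Step 1: discretization errors.} Mark discrete-time quantities by $\delta$; the case $\Delta=0$ is included. The function $z$ has a Lipschitz derivative, and $|z^i_t|\ge cD_i(t)$ for some $c>0$. The usual Euler estimate for a drift that is Lipschitz in $(t,h)$ gives $\bar h^\delta_{\ut}=\bar h_t+\OO(\Delta)$. Hence $z^\delta_t=z_t+\OO(\Delta)$ and $\bar\sigma^\delta_t=\bar\sigma_t+\OO(\Delta)$. Outside a set of times of measure $\OO(\Delta)$, the pre-activations of the two models are nonzero and have the same signs. So $\int_0^T\|J^\delta_t-J_t\|\dd t=\OO(\Delta)$.

Compare \eqref{eq:rec} with $\dot p=-J^\top p$ and $\dot\Sigma=J\Sigma+\Sigma J^\top+\bar\sigma\bar\sigma^\top$. The terms of order $\delta_m^2$ sum to $\OO(\Delta)$, so Gr\"onwall's inequality gives
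\[
p^\delta_{\ot}=p_t+\OO(\Delta),\qquad\Sigma^\delta_{\ut}=\Sigma_t+\OO(\Delta).
\]
Since $\Delta\le\epsilon$, we get $R^\delta_\epsilon=R+\OO(\epsilon)$. By \eqref{eq:occ}, $\omega^\delta(\rho)\le C(\rho+\Delta)$, so the error in Theorem \ref{thm:lip} is $\OO(\epsilon^3)$. It remains to evaluate \eqref{eq:Qrelu}.

\emph{Step 2: crossings.} Fix a unit $i$, drop its index, and condition on $\xi$. Only $\xi>0$ contributes. Put
\[
I(\xi)=\int_0^Tp^\delta_{\ot}\Big(\epsilon\xi\sqrt{\nu^\delta_t}-|z^\delta_t|\Big)_+\dd t,\qquad\eta=C_0\epsilon(1+\xi).
\]
Choose $C_0\ge1$ so large that the integrand vanishes unless $D_i(t)\le\eta$, and that $\epsilon\xi\sqrt{\nu_\tau}\le|\dot z_\tau|\eta$ at each zero $\tau$. Choose $\eta_0\in(0,1)$ so that the intervals $[\tau-\eta_0,\tau+\eta_0]$ are disjoint and lie in $(0,T)$.

Suppose $\eta\le\eta_0$. For $|t-\tau|\le\eta$ we have
\[
p^\delta_{\ot}=p_\tau+\OO(\eta),\qquad\nu^\delta_t=\nu_\tau+\OO(\eta),\qquad|z^\delta_t|=|\dot z_\tau||t-\tau|+\OO(\eta^2+\Delta).
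\]
On this interval, the positive part in $I(\xi)$ lies between the two functions $(\alpha^\pm-|\dot z_\tau||t-\tau|)_+$, where
\[
\alpha^\pm=\epsilon\xi\sqrt{(\nu_\tau\pm C\eta)_+}\pm C(\eta^2+\Delta).
\]
The smaller function is supported in the interval, by the choice of $C_0$. Their integrals over $\RR$ are
$(\alpha^\pm)_+^2/|\dot z_\tau|=\epsilon^2\xi^2\nu_\tau/|\dot z_\tau|+\OO(\eta^3+\eta\Delta)$. Consequently,
\[
I(\xi)=\epsilon^2\xi^2\sum_\tau\frac{p_\tau\nu_\tau}{|\dot z_\tau|}+\OO(\eta^3+\eta\Delta).
\]
This also holds for $\eta>\eta_0$, where both $I(\xi)$ and the main term are $\OO(\eta^3)$. Take expectations over $\xi>0$, use $\EE\xi_+^2=1/2$, and sum over the units. This proves the expansion.

\emph{Step 3: genericity.} If row $i$ of $W$ is nonzero, then
\[
\mathcal S_i=\{(t,h)\in(0,T)\times\RR^{d_h}:[Wh+Ux_t+b]^i=0\}
\]
is a $C^1$ manifold of dimension $d_h$. The map $\Pi(t,h)=\phi_t^{-1}(h)$ is locally Lipschitz and constant along trajectories. If $z^i_\tau=\dot z^i_\tau=0$, the curve $(t,\bar h_t)$ is tangent to $\mathcal S_i$ at $t=\tau$. The differential of $\Pi|_{\mathcal S_i}$ at that point, if it exists, therefore annihilates the nonzero tangent vector of the curve. By the area formula in local charts, the corresponding initial states form a null set. The conditions $z^i_0=0$ and $z^i_T=0$ also define null sets. For every other $h_0$, all zeros are interior and simple, and so are finite in number.
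\end{proof}

\begin{proof}[Proof of (b)]
Now $|z^i_t|\ge cD_i(t)^k$, so \eqref{eq:occ} gives $\Omega_\epsilon=\OO(\epsilon^{1/k})$. Both the error in Theorem \ref{thm:lip} and $\epsilon^2R_\epsilon$ are $o(\epsilon^{1+1/k})$. In \eqref{eq:Qrelu}, times bounded away from the zeros of $z^i$ contribute less than any power of $\epsilon$. Near a zero $\tau$, substitute $t=\tau+\epsilon^{1/k}s$ and divide by $\epsilon^{1+1/k}$. The integrand is dominated by $C(C|\xi|-c|s|^k)_+$, so this contribution converges to
\[
p^i_\tau\,\EE\int_\RR\Big(\xi\sqrt{\nu^i_\tau}-\kappa_{i,\tau}|s|^k\Big)_+\dd s
=p^i_\tau\,\frac{2k}{k+1}\,\kappa_{i,\tau}^{-1/k}(\nu^i_\tau)^{\frac{k+1}{2k}}\,\EE\xi_+^{1+1/k}.
\]
Sum over $\mathcal Z$ and use $2\EE\xi_+^{1+1/k}=\EE|\xi|^{1+1/k}$.
\end{proof}

\section{Sharpness: Proof of Theorem \ref{thm:sharp} in the Main Paper}\label{sm:sharp}

For (a) and (b), take $T=1$, $\ell(h)=h^2$ (the second coordinate), $x_t=-a(0)t$, and
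\[
\mathrm{d}h^1_t=a(0)\dd t+\epsilon\dd B^1_t,\qquad\mathrm{d}h^2_t=a(h^1_t+x_t)\dd t+\epsilon\dd B^2_t .
\]
This has the form \eqref{eq:cell} with $A=0$ and $\sigma=I$. Writing $z=h^1_0$, we have
\begin{equation}\label{eq:heat}
\cE(z)=\int_0^1\big[\EE a(z+\epsilon B^1_t)-a(z)\big]\dd t .
\end{equation}

\begin{proof}[Proof of (a)]
If $a$ is a difference of convex functions, Assumptions \ref{ass:lip} and \ref{ass:dc} hold for all the networks in the definition of admissibility, and Theorem \ref{thm:dc}(a) applies.

Conversely, let $\chi$ be smooth and supported in a bounded interval $I$. Move the Gaussian convolution in \eqref{eq:heat} onto $\chi$ and apply Taylor's formula. Since $a$ grows at most linearly, $\epsilon^{-2}\int\chi\,\cE\dd z\to\frac14\int a\chi''\dd z$. Admissibility then gives $|\int a\chi''\dd z|\le C_I\sup|\chi|$. By the Riesz representation theorem, the distribution $a''$ is a difference of two locally finite positive measures. Integrating each twice shows that $a$ is a difference of convex functions.
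\end{proof}

\begin{proof}[Proof of (b)]
Let $a(z)=\sum_{n\ge1}4^{-n}\cos(2^nz)$. Then $|a'|\le1$ and $|a'(z)-a'(z')|\le\sum_n\min(|z-z'|,2^{1-n})$, so $a'$ is H\"older of every order below one. By \eqref{eq:heat},
\[
\epsilon^{-2}\cE(z)=\sum_{n\ge1}\psi(4^n\epsilon^2)\cos(2^nz),\qquad\psi(s)=\frac1s\int_0^1(e^{-st/2}-1)\dd t .
\]
We have $|\psi(s)+\frac14|\le s$ and $|\psi(s)|\le1/s$. For $\epsilon=2^{-N}$, it follows that
\[
\epsilon^{-2}\cE(z)=-\frac14\sum_{n=1}^N\cos(2^nz)+\OO(1),
\]
uniformly in $N$ and $z$. By the result on lacunary series, this is unbounded for almost every $z$.
\end{proof}

\begin{proof}[Proof of (c)]
Take $T=2$, $h_0=0$, $x_t=|t-1|^k$, $\ell(h)=h^3$ (the third coordinate), a scalar Brownian motion, and
\[
\mathrm{d}h^1_t=\epsilon\dd B_t,\qquad\mathrm{d}h^2_t=(h^1_t-x_t)_+\dd t,\qquad\mathrm{d}h^3_t=(h^1_t+h^2_t-x_t)_+\dd t .
\]
Then $\bar h=0$, and $f_t$ vanishes on $\BB(0,x_t/2)$. So $J_t=0$ for $t\ne1$, $p_t=(0,0,1)$, $Z_t=(B_t,0,0)$ and $\omega(\rho)\le C\rho^{1/k}$. The right side of \eqref{eq:main} is therefore $\OO(\epsilon^{1+2/k})$. Its left side equals
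\[
\EE\int_0^2\big[(\epsilon B_t+h^2_t-x_t)_+-(\epsilon B_t-x_t)_+\big]\dd t,
\]
and the integrand is nonnegative because $h^2_t\ge0$.

Let $\eta=\epsilon^{1/k}\le1/2$. The event $E=\{B_t\ge2\text{ for all }t\in[\frac12,\frac32]\}$ has positive probability. On $E$, we have $\epsilon B_t-x_t\ge\epsilon$ for $|t-1|\le\eta$. For $t\in[1,1+\eta]$, the integrand then equals $h^2_t\ge\epsilon\eta$. The left side of \eqref{eq:main} is thus at least $\mathbb P(E)\,\epsilon^{1+2/k}$, which completes the proof.
\end{proof}

\end{document}
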